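\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\curl}{\operatorname{curl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\db}{\bar\partial}
\newcommand{\Tavg}{T_{\rm avg}}
\newcommand{\Tpeak}{T_{\rm peak}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calS}{\mathcal S}
\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2}\par\smallskip\noindent}

\begin{document}

\title{The maximum torque of a rotating electric machine with a thin air gap}
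\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest torque that a two-dimensional electric machine can deliver when the relative width $g$ of its air gap tends to $0$. Both the rotor and the stator are free. They are arbitrary arrangements of air, of iron with a monotone, saturating magnetization law, and of rigid magnets whose remanence does not exceed the saturation level. The waveform of the currents is free as well, under a bound on their mean square which counts the eddy currents. We prove that the supremum of the time-averaged torque is $(\log 1/g)^{1/2+o(1)}$, so that saturation imposes no ceiling independent of the gap. The lower bound is achieved with iron, air and a single coil of arbitrarily small amplitude, which is switched on and off. We also prove that the supremum of the instantaneous torque is equivalent to $\frac\pi2\Sigma^2\log(1/g)$ in natural units, where $\Sigma^2$ is the maximal asymptotic variance of the Beurling transform.
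\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent The size of an electric motor is largely dictated by the shear stress that the magnetic field exerts across the air gap between its rotor and its stator. Increasing this stress, or equivalently the torque of a machine of given radius, is thus a central goal in the design of these devices. The main obstacle is saturation: the polarization of iron cannot exceed a value $J_s$ of about $2$ Tesla.

Shape and topology optimization are now well-established tools in this field. Shape derivatives are calculated for the non linear magnetostatic model of a motor in \cite{GLLMS}, and several materials are distributed under thermal and mechanical constraints in \cite{GKD}. Our starting point is the article \cite{CDG} of Cesarano, Dapogny and Gangl. They maximize the average torque under the time periodic, non linear magneto-quasi-static equations, and they improve a realistic rotor by about $12\%$ with a space-time shape gradient method. Such methods are local, and they leave open the question behind them: how much torque can be obtained from given materials and a given amount of current, if every layout is allowed?

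The customary estimate bounds both components of the induction in the gap by a multiple of $J_s$. It predicts a maximum shear stress of order $J_s^2/\mu_0$, however thin the gap. Studies of saturated machines whose teeth have one length scale, such as \cite{Byrne,HHL}, are in keeping with this picture. Yet a bounded magnetization may create a logarithmically large field, as is well-known from Halbach's magnets \cite{Halbach}. The question is whether such fields can fill the whole gap and perform work over a full revolution. To our knowledge, it has not been addressed so far.

We answer this question for the two-dimensional model of \cite{CDG}, with a saturating iron law and rigid magnets whose remanence is at most $J_s$. The rotor, the stator and the waveform of the currents are all optimized, under a bound on the mean square of the total current density. Let $g$ be the relative half-width of the gap and $N=\log(1/g)$. In natural units and for small $g$, our findings are the following.
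\begin{itemize}
\item The supremum of the average torque lies between $c\sqrt N$ and $C\sqrt N(\log N)^{5/2}$. The upper bound covers eddy currents and arbitrary measurable designs.
\item The lower bound requires no magnet, and one switched coil is enough. The constant $c$ does not depend on the amplitude of the current, which only determines how thin the gap has to be.
\item The supremum of the instantaneous torque is equivalent to $\frac\pi2\Sigma^2N$. Here $\Sigma^2\in(0.879,1)$ is the constant of Astala, Ivrii, Per\"al\"a and Prause \cite{AIPP,Hed}, which also governs the Hausdorff dimension of quasicircles \cite{Ivrii}.
\end{itemize}

Informally, there are about $N$ length scales between the gap and the radius, and each of them can transmit a shear stress of order $J_s^2/\mu_0$. At one position of the rotor these contributions can be aligned, whence the order $N$. During a revolution they oscillate at different frequencies, and their sum has size $\sqrt N$. A switch can rectify this sum. The difficulty in the upper bound is to show that no control of the currents does much better, although the iron responds to them in a non linear way. The difficulty in the lower bound is to saturate the fine teeth with a weak current.

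We borrow several ideas from geometric function theory. The analogy between Bloch functions and martingales, which guides our estimates, is Makarov's \cite{Makarov}. Lacunary families of rings are used in \cite{AIPP} to bound $\Sigma^2$ from below. Our result about the instantaneous torque is a short deduction from \cite{AIPP}, once the torque is written in complex form. The results about the average torque make up the bulk of this work.

The model and the main theorems are presented in Section \ref{sec.set}, and Section \ref{sec.field} describes the field near the gap. The upper and lower bounds for the average torque are proved in Sections \ref{sec.up} and \ref{sec.low}, and Section \ref{sec.peak} deals with the instantaneous torque. Section \ref{sec.concl} lists some open questions. Two appendices contain the classical results that we use and a lemma about periodic functions.

\section{Setting of the problem and main results}\label{sec.set}

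\noindent We describe the machines under study in Section \ref{sec.model}, state the results in Section \ref{sec.res} and fix notations in Section \ref{sec.not}.

\subsection{Materials, designs and torque}\label{sec.model}

\noindent We identify $\R^2$ with $\C$ and write $z=re^{i\varphi}$. Units are chosen so that the reluctivity of air, the saturation polarization, the axial length and the radius of the middle of the gap equal $1$. Time coincides with the angle of the rotor. For $0<g\le 1/20$, the cross-section $D=\{|z|<2\}$ consists of the rotor $\{|z|<e^{-g}\}$, the stator $\{e^g<|z|<2\}$ and the air gap between them. We set $N=\log(1/g)$.

If $\hat\nu$ is the reluctivity of iron, its magnetization under the induction $B$ is $\mathbf m(B)=m(|B|)B/|B|$, where $m(s)=s-\hat\nu(s)s$. We assume throughout that $m(0)=0$ and that, for some $\underline\nu\in(0,1)$ and $s_0>0$,
\begin{equation}\label{eq.law}
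0\le m(s')-m(s)\le(1-\underline\nu)(s'-s),\qquad \frac{s}{s+s_0}\le m(s)\le1\qquad(0\le s\le s').
\end{equation}
The first condition implies the monotonicity hypothesis of \cite{CDG}, and the second one expresses saturation. The Fr\"ohlich--Kennelly, Langevin and arctangent laws all satisfy \eqref{eq.law}.

A \emph{design} is a pair of measurable functions $\chi:D\to\{0,1\}$ and $M_0:D\to\C$ which vanish in the gap and satisfy $|M_0|\le1-\chi$. They represent the iron and the permanent magnets. At time $t$ they are unchanged in the stator, while in the rotor they become $\chi_t(z)=\chi(e^{-it}z)$ and $M_{0,t}(z)=e^{it}M_0(e^{-it}z)$. The magneto-quasi-static equation of \cite{CDG} for the potential $u(t,\cdot)\in H^1_0(D)$ then reads
\begin{equation}\label{eq.state}
-\Delta u=j+\curl M,\qquad M=M_{0,t}+\chi_t\,\mathbf m(B),\qquad B=\partial_2u-i\partial_1u.
\end{equation}
Here $j=f-\sigma\frac{\mathrm du}{\mathrm dt}$ is the total current density: $f$ is the impressed current, $\sigma$ the conductivity and $\frac{\mathrm d}{\mathrm dt}$ the derivative along the motion.

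We regard $j$ as the datum. Let $\langle\cdot\rangle$ denote the mean over $t\in(0,2\pi)$. A current is \emph{admissible} if it vanishes in the gap and
\begin{equation}\label{eq.loss}
\big\langle\|j\|^2_{L^2(D)}\big\rangle\le P .
\end{equation}
Since conductivities are bounded, any bound on the total Joule losses implies such an inequality. An upper bound for all admissible $j$ thus applies to all eddy current solutions with bounded losses, wherever the conductors are placed. In our lower bounds $\sigma=0$, as in laminated iron and stranded coils, so that $j=f$.

For given $t$ and $j\in L^2(D)$, the problem \eqref{eq.state} is strongly monotone. It has a unique solution, which depends continuously on $(t,j)$. Adding a source $\curl M'$ changes $B$ by at most $\|M'\|_{L^2}/\underline\nu$ in $L^2(D)$. The torque is
\begin{equation}\label{eq.tau}
\tau(t,j)=\int_{|z|=1}B_rB_\varphi\dd\varphi=-\frac12\Im\int_{|z|=1}z^2\bar B^2\dd\varphi .
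\end{equation}
As $\bar B$ is holomorphic in the gap, the last integral has the same value on all circles centered at $0$ in there. Averaging over their radii yields Arkkio's formula, which is used in \cite{CDG}.

\subsection{Statement of the main results}\label{sec.res}

\noindent Let $\Tavg(g,P)$ be the supremum of $\langle\tau(t,j(t))\rangle$ over all designs and all admissible currents.

\begin{theorem}\label{th.avg}
Assume \eqref{eq.law} and let $P>0$. There exist $c>0$, depending only on $m$, and $C,g_0>0$, depending on $m$ and $P$, such that
$$\forall g<g_0,\qquad c\sqrt N\le\Tavg(g,P)\le C\sqrt N(\log N)^{5/2}.$$
\end{theorem}

The lower bound follows from the next statement, applied with small enough $\varepsilon$. It involves the two-pole coil $j_\varepsilon=\varepsilon\cos\varphi\,\mathbf 1_{\{3/2<|z|<2\}}$.

\begin{theorem}\label{th.low}
Assume \eqref{eq.law}. There exists $c>0$, depending only on $m$, with the following property. For every $\varepsilon\in(0,1/2]$ and every $g<g_0(m,\varepsilon)$, there are a design without magnets, whose iron is a finite union of annular sectors, and an open set $O$ of angles, such that the current $\mathbf 1_O(t)j_\varepsilon$ produces an average torque at least $c\sqrt N$.
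\end{theorem}

Let now $\Tpeak(g,P)$ be the supremum of $|\tau(t,j)|$ over all designs, all $t$, and all $j$ vanishing in the gap with $\|j\|_{L^2}^2\le P$. Let $\calS M(z)=-\frac1\pi\,{\rm p.v.}\!\int M(w)(z-w)^{-2}\dd A(w)$ be the Beurling transform, and define
\begin{equation}\label{eq.Sigma}
V(g)=\sup\Big\{\frac1{2\pi}\int_0^{2\pi}|\calS M(e^{g+i\varphi})|^2\dd\varphi,\ \ |M|\le\mathbf 1_{\{|z|<1\}}\Big\},\qquad\Sigma^2=\lim_{g\to0}\frac{V(g)}N .
\end{equation}
This limit exists and equals the maximal asymptotic variance of $\calS$, see \cite{AIPP} and \cite[\S1.6 and Lemma 5.1]{Ivrii}. It satisfies $0.879<\Sigma^2<1$ by \cite{AIPP,Hed}.

\begin{theorem}\label{th.peak}
Assume \eqref{eq.law} and let $P\ge0$. As $g\to0$,
$$\Tpeak(g,P)=\frac\pi2V(g)+O(\sqrt N)=\Big(\frac\pi2\Sigma^2+o(1)\Big)N.$$
Designs made of magnets only, without any current, achieve this value up to $O(\sqrt N)$.
\end{theorem}

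In physical units, the largest mean shear stress at one position of the rotor is therefore equivalent to $\frac{\Sigma^2}4\frac{J_s^2}{\mu_0}\log\frac1g$.

\begin{remark}
The scope of these statements is limited in the following ways.
\begin{itemize}
\item The magnets are rigid: their recoil permeability is that of air, and they do not demagnetize. The numerical example of \cite{CDG} uses a recoil permeability $1.05$ and an iron law for which $m(s)\to0$ at infinity. These two choices are not covered.
\item No constraint of connectedness or of minimum feature size is imposed, and ``air'' stands for any non magnetic filler.
\item The results are asymptotic. We do not claim that our designs are competitive for the gaps of current machines, where $N$ is about $5$.
\end{itemize}
\end{remark}

\subsection{Notations}\label{sec.not}

\begin{itemize}
\item $\D$ is the unit disk and $\T$ the unit circle. Norms on $\T$ and norms in time refer to the normalized measure.
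\item $\partial,\db$ are the Wirtinger derivatives, and $|\nabla h|^2:=|\partial h|^2+|\db h|^2$.
\item $M^-$ and $M^+$ are the restrictions of a magnetization $M$ to the rotor and to the stator.
\item $J=1+\|j\|_{L^2(D)}$. A current is called \emph{remote} if it vanishes for $|z|<3/2$ and $\|j\|_{L^2}\le1$. The currents $j_\varepsilon$ of Theorem \ref{th.low} are remote.
\item For $\zeta\in\overline\D$, we set $\delta(\zeta)=1-|\zeta|+g$ and $\mathrm d\mu=\log(1/|\zeta|)\dd A$. Then $\int_\D\delta^{-2}\dd\mu\le CN$, and Green's formula reads
\begin{equation}\label{eq.green}
\forall X\in\mathcal C^2(\overline\D),\qquad\int_0^{2\pi}X(e^{i\varphi})\dd\varphi=2\pi X(0)+\int_\D\Delta X\dd\mu .
\end{equation}
\item $\Phi$ is the smooth radial function on $\C$ with $\Phi(0)=0$ and $\Delta\Phi=(1+|w|^2)^{-1}$. Its radial derivative is $\log(1+r^2)/(2r)$. Hence $0\le\Phi\le C\log^2(2+|w|)$, and the Hessian of $\Phi$ is positive definite for $|w|\le1$.
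\item The positive constants $c,C$ depend only on $m$. In Sections \ref{sec.up} and \ref{sec.peak}, they may also depend on $P$.
\end{itemize}

\section{Description of the magnetic field near the air gap}\label{sec.field}

\noindent In this section, we encode the field in the gap by a harmonic function on $\D$. Its values at distance $y$ from $\T$ describe the field at the length scale $y$. We express the torque with this function in Section \ref{sec.h}, and we show in Section \ref{sec.freeze} that it also gives the direction of magnetization of saturated iron.

\subsection{A harmonic function attached to the magnetization}\label{sec.h}

\noindent Let $M$ vanish in the gap, with $|M|\le1$, and let $B=B[M,j]$ be the induction of the solution $u\in H^1_0(D)$ to the linear equation $-\Delta u=j+\curl M$. We write
$$\bar B=U[M]+R,\qquad U[M]:=\tfrac12(\bar M-\calS M).$$
Since $2\db\bar B=-i(j+\curl M)$ and $2\db U[M]=-i\curl M$, we have $2\db R=-ij$ in $D$. Moreover $\|R\|_{L^2(D)}\le CJ$. Interior regularity and the trace theorem then yield
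\begin{equation}\label{eq.R}
\sup_{1/4\le r\le3/2}\ \int_0^{2\pi}|R(re^{i\varphi})|^2\dd\varphi\le CJ^2 .
\end{equation}
If $j$ is remote, $R$ is holomorphic for $|z|<3/2$, and $|R|+|R'|\le C$ for $|z|\le5/4$.

For $\zeta\in\overline\D$, we define $h=h[M]=\alpha+\beta$, where
\begin{align*}
\alpha(\zeta)&=\frac1{2\pi}\int\frac{\bar\zeta^2M^-(w)}{(1-\bar\zeta w)^2}\dd A(w)=\sum_{k\ge1}a_k\bar\zeta^{k+1},& a_k&=\frac k{2\pi}\int M^-w^{k-1}\dd A,\\
\beta(\zeta)&=\frac1{2\pi}\int\frac{M^+(w)}{(w-\zeta)^2}\dd A(w)=\sum_{k\ge1}b_k\zeta^{k-1},& b_k&=\frac k{2\pi}\int M^+w^{-k-1}\dd A.
\end{align*}
Thus $\beta(\zeta)=U[M^+](\zeta)$ and $\alpha(\zeta)=U[M^-](1/\bar\zeta)$, so that $h$ is the harmonic extension of $U[M]|_\T$. The kernels giving $\partial h=\partial\beta$ and $\db h=\db\alpha$ are bounded by a constant times
$$\calK(\zeta,w):=(\delta(\zeta)+|w-\zeta|)^{-3}.$$
It follows that
\begin{equation}\label{eq.bloch}
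|\nabla h|\le C\int\calK|M|\dd A\le\frac C\delta,\qquad|h|\le C\log\frac3\delta\le CN,\qquad\|h\|_{L^2(\T)}\le C\sqrt N,
\end{equation}
where the last inequality comes from \eqref{eq.green}.

\begin{lemma}\label{lem.torque}
Up to errors bounded by $C(J\sqrt N+J^2)$, the torque equals both
$$-2\pi\Im\sum_{k\ge1}a_kb_k\qquad\text{and}\qquad-4\Im\int_\D\zeta^2\,\partial h\,\db h\dd\mu .$$
\end{lemma}

\begin{proof}
On $\T$ we have $\bar B=h+R$. By \eqref{eq.R} and \eqref{eq.bloch}, replacing $\bar B$ by $h$ in \eqref{eq.tau} produces an error of the stated size. The first formula follows by expanding $\zeta^2h^2$ in Fourier series. For the second one, we apply \eqref{eq.green} with
$$\Delta(\zeta^2h^2)=8\zeta^2\partial h\,\db h+16\zeta h\,\db h,$$
and we observe that $\int|h||\nabla h|\dd\mu\le C$ by \eqref{eq.bloch}.
\end{proof}

\subsection{The magnetization of saturated iron}\label{sec.freeze}

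\noindent We have $|B/|B|-X/|X||\le2|B-X|/|X|$ and $1-m(|B|)\le s_0/(s_0+|B|)$. Therefore,
\begin{equation}\label{eq.sat}
\forall B\in\C,\ X\ne0,\qquad\Big|\mathbf m(B)-\frac X{|X|}\Big|\le C\,\frac{1+|B-X|}{|X|}.
\end{equation}
Let now $B$, $M$ solve \eqref{eq.state} at time $t$, let $h=h[M]$, and set
$$\calE(\zeta)=1+\delta(\zeta)\int_D\calK(\zeta,w)\,|\bar B(w)-h(\zeta)|\dd A(w).$$

\begin{lemma}\label{lem.freeze}
\begin{enumerate}
\item[(i)] For all $\rho\in[0,1]$, $\int_0^{2\pi}\calE(\rho e^{i\varphi})^2\dd\varphi\le CJ^2$. If $j$ is remote, then $\calE\le C$.
\item[(ii)] Let $\zeta$ be such that $h(\zeta)\ne0$, and let $e$ be the constant $\overline{h(\zeta)}/|h(\zeta)|$. Then
$$\big|\nabla\big(h-h[M_{0,t}+e\chi_t]\big)(\zeta)\big|\le\frac{C\,\calE(\zeta)}{\delta(\zeta)|h(\zeta)|}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|\zeta|\le1/2$, then $\calK$ and $h$ are bounded, and $\calE\le CJ$. Let $|\zeta|>1/2$. The functions $U[M^\pm]$ have bounded BMO norms. The number $\beta(\zeta)$ is the mean of $U[M^+]$ over the disk with center $\zeta$ and radius $\delta/4$, where this function is holomorphic. Likewise, $\alpha(\zeta)$ is the mean of $U[M^-]$ over the disk with center $1/\bar\zeta$ and radius $\delta/4$, and $|\zeta-1/\bar\zeta|\le3\delta$. Hence \eqref{eq.bmo} gives
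$$\calE\le C+\delta\int_D\calK|R|\dd A.$$
The kernel $\calK$ is invariant under joint rotations, $\delta\int\calK\dd A\le C$, and $\calK\le C$ unless $1/4\le|w|\le5/4$. The first claim follows from \eqref{eq.R} and Minkowski's inequality, and the second one from the pointwise bound on $R$.

(ii) We have $M-M_{0,t}-e\chi_t=\chi_t(\mathbf m(B)-e)$. It suffices to insert \eqref{eq.sat}, with $X=\overline{h(\zeta)}$, into the kernel bound for the gradient.
\end{proof}

\section{The upper bound for the average torque}\label{sec.up}

\noindent We fix a design and an admissible current, and $h$ now depends on $t$. For a threshold $\lambda\ge1$ to be chosen later, we introduce
$$\calA=\Big\langle\int_\D\frac{|\nabla h|^2}{\lambda^2+|h|^2}\dd\mu\Big\rangle\le CN .$$
This quantity plays the role of an occupation time for the martingale associated with $h$. In Section \ref{sec.cancel}, we bound the torque produced where $|h|\gtrsim\lambda$ in terms of $\calA$. In Section \ref{sec.upend}, the same estimate is used to control $\calA$ itself.

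\subsection{Cancellations due to the rotation}\label{sec.cancel}

\begin{lemma}\label{lem.cancel}
Let $n\in\{0,2\}$. Let $\omega:\C\to\C$ be a $\mathcal C^2$ function which vanishes for $|w|\le1/2$ and satisfies $|D^k\omega(w)|\le C|w|^{-k}$ for $k=0,1,2$. Then
$$\Big|\Big\langle\int_\D\zeta^n\omega(h/\lambda)\,\partial h\,\db h\dd\mu\Big\rangle\Big|\le C\Big(\sqrt{N\log N}\,(1+\calA)+\frac N{\lambda^2}\Big).$$
\end{lemma}

\begin{proof}
We proceed in three steps.

\step1{We separate the geometry from the field.}
Let $M_1:=\chi$. For $l=0,1$, let $p_l=\partial h[M_l^+]$ and
$$q_l(\zeta,\xi)=\frac{\xi^{1-l}}\pi\int\frac{\bar\zeta\,M_l^-(w)}{(1-\bar\zeta\xi w)^3}\dd A(w),\qquad\xi\in\overline\D .$$
Then $q_0(\cdot,e^{it})=\db h[M_{0,t}]$ and $q_1(\cdot,e^{it})=\db h[\chi_t]$. These functions depend on the design only, and $q_l$ is holomorphic in $\xi$. They satisfy
\begin{equation}\label{eq.pq}
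|p_l(\zeta)|\le\frac C{\delta(\zeta)},\qquad|q_l(\zeta,0)|\le C,\qquad|\partial_\xi q_l(\zeta,\xi)|\le\frac C{(\delta(\zeta)+\delta(\xi))^2}.
\end{equation}
With $e=\bar h/|h|$ and $\xi=e^{it}$, Lemma \ref{lem.freeze} (ii) implies that
$$\big|\partial h\,\db h-(p_0+ep_1)(q_0+eq_1)\big|\le C\frac{|\nabla h|}{|h|}\frac\calE\delta+C\frac{\calE^2}{\delta^2|h|^2}.$$
By Lemma \ref{lem.freeze} (i) and \eqref{eq.loss}, we have $\langle\int\calE^2\delta^{-2}\dd\mu\rangle\le CN$. By the Cauchy--Schwarz inequality, the contribution of the above error over $\{|h|\ge\lambda/2\}$ is thus at most $C(\sqrt{N\calA}+N/\lambda^2)$.

We are left with four terms of the form $\langle\int\psi(h)\,r(\zeta,e^{it})\dd\mu\rangle$, where
$$r=\zeta^np_lq_{l'},\qquad\psi(w)=\omega(w/\lambda)(\bar w/|w|)^{l+l'}.$$
Since $h$ is harmonic,
\begin{equation}\label{eq.psi}
|\psi(h)|\le C,\qquad|\Delta(\psi\circ h)|\le C\frac{|\nabla h|^2}{\lambda^2+|h|^2}\le\frac C{\delta^2}.
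\end{equation}

\step2{We show that averages of $r$ have size $\sqrt N$ for most times.}
Let $k\ge0$ be a function on $\D$ such that $\int_0^{2\pi}k(\rho e^{i\varphi})\dd\varphi\le1$ for all $\rho$, and let
$$Z(\xi)=\int_\D k(\zeta)r(\zeta,\xi)\dd\mu(\zeta).$$
From \eqref{eq.pq} and $\rho\log(1/\rho)\le1-\rho$, we obtain $|Z(0)|\le C$ and
$$|Z'(\xi)|\le C\int_0^1\frac{\mathrm d\rho}{(1-\rho+\delta(\xi))^2}\le\frac C{\delta(\xi)} .$$
Makarov's inequality \eqref{eq.mak} yields $\|Z\|_{L^{2q}(\T)}\le C_0\sqrt{qN}$ for all integers $q\ge1$. We take $q=\lceil\log N\rceil$ and $\Theta=3C_0\sqrt{qN}$. Then $\langle|Z|\mathbf 1_{|Z|>\Theta}\rangle\le\Theta^{1-2q}\|Z\|_{L^{2q}}^{2q}$, and so
\begin{equation}\label{eq.tail}
\langle|Z(e^{it})|\rangle\le C\sqrt N,\qquad\big\langle|Z(e^{it})|\mathbf 1_{|Z(e^{it})|>\Theta}\big\rangle\le\frac\Theta{N^2}.
\end{equation}

\step3{We integrate by parts across the scales.}
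Let $\mathcal P$ and $G$ be the Poisson kernel and the Green function of $\D$. At each time,
$$\psi(h(\zeta))=\int_0^{2\pi}\mathcal P(\zeta,\varphi)\psi(h(e^{i\varphi}))\dd\varphi-\int_\D G(\zeta,\zeta')\Delta(\psi\circ h)(\zeta')\dd A(\zeta').$$
The integral of $G(\cdot,\zeta')$ with respect to the angle on the circle of radius $\rho$ is $\log(1/\max(\rho,|\zeta'|))$. Hence Step 2 applies both to $k=\mathcal P(\cdot,\varphi)$ and to $k=G(\cdot,\zeta')/\log(1/|\zeta'|)$. Let $Z_\varphi$ and $Z_{\zeta'}$ be the corresponding functions. Fubini's theorem gives
$$\int_\D\psi(h)r\dd\mu=\int_0^{2\pi}\psi(h(e^{i\varphi}))Z_\varphi(e^{it})\dd\varphi-\int_\D\Delta(\psi\circ h)(\zeta')Z_{\zeta'}(e^{it})\dd\mu(\zeta').$$
We take absolute values and average in time, using \eqref{eq.psi} and \eqref{eq.tail}. The first term contributes at most $C\sqrt N$. In the second one, the set where $|Z_{\zeta'}|\le\Theta$ contributes at most $C\Theta\calA$, and its complement at most $CN\cdot\Theta/N^2\le C$. This proves the lemma.
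\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{th.avg}}\label{sec.upend}

\noindent Let $\eta:\C\to[0,1]$ be smooth, equal to $0$ for $|w|\le1/2$ and to $1$ for $|w|\ge1$. As $h$ is harmonic,
$$\lambda^2\Delta\big(\Phi(h/\lambda)\big)=4\Phi_{w\bar w}(h/\lambda)|\nabla h|^2+8\Re\big(\Phi_{ww}(h/\lambda)\,\partial h\,\db h\big).$$
The strict convexity of $\Phi$ for $|w|\le1$ means that $\Phi_{w\bar w}>|\Phi_{ww}|$ there. Hence $\Phi_{w\bar w}-(1-\eta)|\Phi_{ww}|\ge c/(1+|w|^2)$ on $\C$, and
$$\Delta\big(\Phi(h/\lambda)\big)\ge c\frac{|\nabla h|^2}{\lambda^2+|h|^2}+\frac8{\lambda^2}\Re\big((\eta\Phi_{ww})(h/\lambda)\,\partial h\,\db h\big).$$
We integrate this inequality against $\mu$ and average in time. By \eqref{eq.green} and $|h|\le CN$, the left-hand side gives at most $C\log^2N$. The explicit form of $\Phi$ shows that $\omega=\eta\Phi_{ww}$ satisfies the assumptions of Lemma \ref{lem.cancel}. Therefore,
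$$\calA\le C_1\log^2N+\frac{C_1}{\lambda^2}\Big(\sqrt{N\log N}\,(1+\calA)+\frac N{\lambda^2}\Big),$$
with a constant $C_1\ge1$ independent of $\lambda$. The choice $\lambda^2=2C_1\sqrt{N\log N}$ leads to
$$\calA\le C\log^2N .$$

We finally insert $1=\eta(h/\lambda)+(1-\eta(h/\lambda))$ into the second formula of Lemma \ref{lem.torque}. The first part is handled by Lemma \ref{lem.cancel}. The second one is supported in $\{|h|\le\lambda\}$, and so its average is at most $C\lambda^2\calA$. Altogether,
$$|\langle\tau\rangle|\le C\sqrt N+C\sqrt{N\log N}\,(1+\calA)+C\lambda^2\calA\le C\sqrt N(\log N)^{5/2}.\eqno\qed$$

\section{Construction of machines with a large average torque}\label{sec.low}

\noindent This section contains the proof of Theorem \ref{th.low}. After some preliminaries about the co-energy in Section \ref{sec.W}, we build in Section \ref{sec.amp} a stator which amplifies the field of the coil to the size $\sqrt N$. In Section \ref{sec.fine}, we add finer teeth on both sides of the gap, which this field saturates. All the teeth belong to the rows
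$$\Omega_k^\pm=\Big\{\frac1k<\pm\log|z|<\frac2k,\ \ \cos k\varphi>0\Big\},\qquad k\ge20.$$
The Fourier coefficients of $\mathbf 1_{\{\cos\varphi>0\}}$ are $\gamma_q=\sin(q\pi/2)/(q\pi)$, for $q\ge1$.

\subsection{Second differences of the co-energy}\label{sec.W}

\noindent For $\theta>0$, we write $\mathsf D_\theta W(t)=W(t+\theta)+W(t-\theta)-2W(t)$, and we define
$$\calB_\theta(M^+,M^-)=-8\pi\sum_{k\ge1}\frac{a_kb_k}k\sin^2\frac{k\theta}2,\qquad[M]_\theta^2=\sum_{k\ge1}\frac{|a_k|^2+|b_k|^2}k\sin^2\frac{k\theta}2 .$$
The form $\calB_\theta$ is complex bilinear, and $|\calB_\theta(M^+,M^-)|\le8\pi[M^+]_\theta[M^-]_\theta$. It is the second difference at $0$ of the function
\begin{equation}\label{eq.kernel}
\theta\longmapsto2\pi\sum_{k\ge1}\frac{a_kb_k}ke^{ik\theta}=\frac1{2\pi}\iint\frac{e^{i\theta}M^+(w)M^-(w')}{(w-e^{i\theta}w')^2}\dd A(w)\dd A(w').
\end{equation}
We rely on two estimates:
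\begin{equation}\label{eq.semi}
[M]^2_\theta\le C\|M\|_{L^2}^2,\qquad\text{and}\qquad[M]_\theta^2\le\frac{C\theta^2}y\ \ \text{ if }|M|\le\mathbf 1_{\{|\log|w||\ge y\}},\ y\le1.
\end{equation}
The first one holds because $\sum(|a_k|^2+|b_k|^2)/k\le C\|h\|^2_{L^2(\D)}$, and this sum also equals
$$\frac1\pi\Big(\|U[M^-]\|^2_{L^2(\C\setminus\D)}+\|U[M^+]\|^2_{L^2(\D)}\Big),$$
while $\calS$ is an isometry of $L^2(\C)$. The second one follows from
$$\sum k(|a_k|^2+|b_k|^2)\le C+C\int_\D|\nabla h|^2\dd A\le C/y.$$
By splitting $M$ at $|\log|w||=\theta$, we infer that $[M]_\theta^2\le C\min(\theta,\theta^2/g)$ whenever $|M|\le1$ and $M$ vanishes in the gap.

The identity $W'=\tau$ in the next lemma is the classical principle of virtual work, see e.g.\ \cite{EHLMS}. What we need in addition is a one-sided inequality in which the magnetization is frozen.

\begin{lemma}\label{lem.W}
Fix a design and a remote current $j$, independent of time. Let $M_t$ be the magnetization at time $t$, and let $\tau(t)=\tau(t,j)$. There is a $2\pi$-periodic function $W$ of class $\mathcal C^1$ such that $W'=\tau$ and
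\begin{equation}\label{eq.DW}
\forall t,\ \forall\theta>0,\qquad\mathsf D_\theta W(t)\ge\Re\calB_\theta(M_t^+,M_t^-)-C\min(1,\theta^2).
\end{equation}
Moreover, $\langle\tau\rangle=0$ and $\langle\tau^2\rangle\le CN$.
\end{lemma}

\begin{proof}
Let $\Psi(B)=\int_0^{|B|}m(s)\dd s$. This function is convex; let $\Psi^*$ be its Legendre transform. The solution to \eqref{eq.state} realizes the maximum in
$$W(t):=\max_{u\in H^1_0(D)}\int_D\Big(ju+M_{0,t}\cdot B+\chi_t\Psi(B)-\frac12|B|^2\Big)\dd A.$$
Writing $\Psi$ as the Legendre transform of $\Psi^*$ and exchanging the maxima, we obtain
$$W(t)=\max_M\Big(\frac12\|B[M,j]\|_{L^2}^2-\int_{\{\chi_t=1\}}\Psi^*(M)\dd A\Big).$$
Here $M$ is required to equal $M_{0,t}$ outside the iron, and $M_t$ is a maximizer.

At time $t+\theta$, we use the competitor obtained from $M_t$ by rotating $M_t^-$ by the angle $\theta$. This operation only changes the cross term $\int M^-\cdot B[M^+,j]\dd A$. In the rotor, $\overline{B[M_t^+,j]}=\sum\tilde b_kz^{k-1}$, where $|\tilde b_k-b_k|\le C(4/5)^k$ by the bound on $R$. Hence
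\begin{equation}\label{eq.I}
W(t+\theta)-W(t)\ge I_t(\theta)-I_t(0),\qquad I_t(\theta):=2\pi\Re\sum_{k\ge1}\frac{a_k\tilde b_k}ke^{ik\theta}.
\end{equation}
Adding these inequalities for $\theta$ and $-\theta$, and using $|a_k|\le1$, we obtain \eqref{eq.DW}.

By reflection across $\partial D$, the field in the gap is
$$z\bar B=\sum_{k\ge1}\Big(a_kz^{-k}+(\tilde b_k-4^{-k}\bar a_k)z^k\Big).$$
Thus \eqref{eq.tau} gives $\tau(t)=-2\pi\Im\sum a_k\tilde b_k=I_t'(0)$. As $|I_t''|\le C/g$, applying \eqref{eq.I} at the times $t$ and $t+\theta$ yields
$$\theta\tau(t)-C\theta^2/g\le W(t+\theta)-W(t)\le\theta\tau(t+\theta)+C\theta^2/g.$$
Since $\tau$ is continuous, $W'=\tau$, and so $\langle\tau\rangle=0$. Finally, \eqref{eq.DW} implies that $\mathsf D_\theta W\ge-C\min(\theta,\theta^2/g)$, and the bound on $\langle\tau^2\rangle$ follows from Lemma \ref{lem.zyg}.
\end{proof}

\begin{remark}\label{rem.switch}
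The derivative of $W$ with respect to $j$ is $u$. If $t\mapsto j(t)$ is a periodic $\mathcal C^1$ family of remote currents, the chain rule gives $\langle\tau\rangle=-\langle\int_Du\,\partial_tj\dd A\rangle$. Hence $|\langle\tau\rangle|\le C\langle\|\partial_tj\|_{L^2}\rangle$, for all designs and all $g$. With such coils, the growth in Theorem \ref{th.low} is possible only because the waveform is adapted to the gap.
\end{remark}

\subsection{A stator which amplifies the field of the coil}\label{sec.amp}

\noindent For integers $\Lambda\ge20$ and $1\le n_0\le n_1$, we consider the design with no magnet and with iron in
$$\Omega_{\rm amp}=\bigcup_{n=n_0}^{n_1}\Omega^+_{\Lambda^n},$$
driven by the current $j_\varepsilon$. Its rotor is empty, and Section \ref{sec.field} applies with the gap $g_1:=\Lambda^{-n_1}$.

For $|z|<3/2$, the field $H=B-M$ is curl-free, say $H=\nabla v$. We set $F=v+iu$. Then $2\partial F=\bar H+\bar B$ and $2\db F=H-B$. Moreover $H=\nu B$, with $\nu(z)\in[\underline\nu,1]$. Hence $F$ is quasiregular, with distortion at most $1/\underline\nu$, and it is holomorphic outside the iron. On $\overline\D$, we have $F'=\bar B=h+R$, and so
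\begin{equation}\label{eq.F}
|F'(0)|\le C,\qquad|F''|\le\frac C{1-|\zeta|+g_1},\qquad|F'|\le C\log\frac1{g_1}.
\end{equation}

Without iron, $\bar B$ would be a constant $B_\varepsilon\ne0$ for $|z|<3/2$. The iron changes $B$ by at most $|\Omega_{\rm amp}|^{1/2}\le C\Lambda^{-n_0/2}$ in $L^2(D)$. For $n_0=n_0(\varepsilon)$ large enough and for all $n_1$, we thus have $|F'-B_\varepsilon|\le|B_\varepsilon|/10$ at $0$ and on the circle $|z|=5/4$. Then $F$ is injective on this circle. By the argument principle, it is quasiconformal for $|z|<5/4$.

The next lemma shows that every row is felt from the rotor, whether the iron is saturated or not.

\begin{lemma}\label{lem.local}
There exist $\Lambda\ge20$ and $c>0$, depending only on $m$, such that the following holds whenever $F$ is injective for $|z|<5/4$. If $n_0\le n\le n_1$, $y=\Lambda^{-n}$ and $|\zeta|=1-y$, then
\begin{equation}\label{eq.local}
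\int_{|z-\zeta|<y/2}|F''|^2\dd A\ge c\min(1,|F'(\zeta)|^2).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, for every $\Lambda$ there is a configuration in which \eqref{eq.local} fails with $c=1/\Lambda$. We let $\Lambda\to\infty$, so that $y\to0$, and we extract subsequences without changing notations.

\medskip\noindent\textit{Case 1: $|F'(\zeta)|\to\infty$.} By Lemma \ref{lem.freeze}, we have $y|F''(\zeta)|=y|\partial h[\chi](\zeta)|+o(1)$. The finer rows lie in $\{\log|w|<2y/\Lambda\}$ and the coarser ones in $\{\log|w|>\Lambda y\}$. By the kernel bound, they contribute $O(1/\Lambda)$ to $y\,\partial h[\chi](\zeta)$.

For the row with index $k=1/y$, the only nonzero coefficients are
$$b_{qk-1}=(qk-1)\gamma_q\int_{e^{1/k}}^{e^{2/k}}r^{1-qk}\dd r,\qquad q\text{ odd}.$$
The corresponding terms of $y\,\partial h(\zeta)$ are $O(e^{-q})$, and their moduli tend to $(e^{-2q}-e^{-3q})/\pi$. The limit for $q=1$ exceeds the sum of the other ones. Hence $\liminf y|F''(\zeta)|>0$. By the mean value inequality, the left-hand side of \eqref{eq.local} stays away from $0$, a contradiction.

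\medskip\noindent\textit{Case 2: $|F'(\zeta)|\le C_0$.} We rescale $F$ into
$$G_\Lambda(z)=\frac{F(\zeta+yz)-F(\zeta)}{y|F'(\zeta)|},\qquad|z|<\frac1{4y}.$$
These maps are uniformly quasiconformal. They are conformal on $\D$, with $G_\Lambda(0)=0$ and $|G_\Lambda'(0)|=1$. By Koebe's theorem and compactness (Appendix \ref{app.A}), they converge to a quasiconformal map $G$ of $\C$, locally uniformly and weakly in $H^1_{\rm loc}$.

In these coordinates, the row with index $1/y$ converges to a straight periodic row of disjoint closed rectangles. The coarser rows leave every compact set, and the finer ones shrink to a line which does not meet the rectangles. Hence $G$ is holomorphic outside the rectangles, which is a connected open set. The failure of \eqref{eq.local} implies that $G''=0$ near $0$. Therefore $G$ is linear outside the rectangles, with $|G'|=1$.

Let $\mathcal V$ be a small rectangular neighborhood of one rectangle. Near $\partial\mathcal V$, the maps $G_\Lambda$ are holomorphic, and so they converge in $\mathcal C^1$. Let $\tilde H,\tilde B$ be the fields $H,B$ divided by $|F'(\zeta)|$, as functions of the rescaled variable. Then $\tilde H=\nabla\Re G_\Lambda$, and $\tilde H\cdot\tilde B$ is the Jacobian of $G_\Lambda$. Their integrals over $\mathcal V$ depend on boundary values only. Thus, for some unit vector $e$,
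$$\int_{\mathcal V}\tilde H\dd A\to|\mathcal V|e,\qquad\int_{\mathcal V}\frac{|\tilde H|^2}\nu\dd A=\int_{\mathcal V}\tilde H\cdot\tilde B\dd A\to|\mathcal V|.$$
As $\nu\le1$, this forces both $\tilde H\to e$ in $L^2(\mathcal V)$ and $\int_{\mathcal V}(1-\nu)|\tilde H|^2\dd A\to0$. However, \eqref{eq.law} shows that in the iron
$$1-\nu=\frac{m(|B|)}{|B|}\ge\frac1{s_0+C_0|\tilde H|/\underline\nu}.$$
Since the iron fills a fixed portion of $\mathcal V$, these facts are incompatible.
\end{proof}

From now on, $\Lambda$ is given by Lemma \ref{lem.local} and $n_0=n_0(\varepsilon)$ is fixed as above.

\begin{proposition}\label{prop.amp}
There exists $\kappa>0$, depending only on $m$, such that for $n_1$ large enough (depending on $\varepsilon$), it holds $|F'|\ge\kappa\sqrt{n_1}$ on a subset of $\T$ with normalized measure at least $\kappa$.
\end{proposition}

\begin{proof}
Let $\T_n$ be the circle of radius $1-\Lambda^{-n}$. Let $\varpi(s)$ stand for either $1$ or $(s_1^2+s^2)^{-1}$, where $s_1=\exp(-n_1^{1/4})$. By Koebe's theorem, $|F'|$ varies by a bounded factor on each of the disks in \eqref{eq.local}. As $\zeta$ runs through the circles $\T_n$, these disks sweep disjoint annuli. Integrating \eqref{eq.local} and summing over $n$, we obtain
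\begin{equation}\label{eq.sum}
\int_\D|F''|^2\varpi(|F'|)\dd\mu\ge c\sum_{n=n_0}^{n_1}\int_{\T_n}\min(1,|F'|^2)\,\varpi(|F'|)\dd\varphi .
\end{equation}

We first show that $|F'|\ge1$ at most points of most circles. With the second choice of $\varpi$, the integrand on the left is $\Delta(\Phi(F'/s_1))$. By \eqref{eq.green} and \eqref{eq.F}, its integral is at most $C\log^2(Cn_1/s_1)\le C\sqrt{n_1}$. The angular measures of the sets $\T_n\cap\{s_1\le|F'|\le1\}$ thus add up to at most $C\sqrt{n_1}$.

Besides, $\log|F'|$ is harmonic on $\D$, it is at most $\log(Cn_1)$, and $|F'(0)|\ge|B_\varepsilon|/2$. By the mean value property, the angular measure of $\T_n\cap\{|F'|<s_1\}$ is at most
$$2\pi n_1^{-1/4}\log(Cn_1/|B_\varepsilon|),$$
which tends to $0$. For large $n_1$, the angular measures of the sets $\T_n\cap\{|F'|\ge1\}$ therefore add up to at least $\pi n_1$.

Now \eqref{eq.sum} with $\varpi=1$ and \eqref{eq.green} yield $\|F'\|^2_{L^2(\T)}\ge cn_1$. On the other hand, $\|F'\|^2_{L^4(\T)}\le Cn_1$ by \eqref{eq.F} and \eqref{eq.mak}. The Paley--Zygmund inequality concludes the proof.
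\end{proof}

\subsection{Proof of Theorem \ref{th.low}}\label{sec.fine}

\noindent The construction involves a large integer $L\ge20$ and a small number $\varsigma>0$, to be chosen in terms of $m$ only. In Steps 1 to 3, the constants $C$ do not depend on them. The symbol $o(1)$ refers to $n_1\to\infty$, and it is uniform with respect to time and to the row considered.

\step1{We define the machine.}
We divide $\T$ into $1/g_1$ congruent arcs $I$, with midpoints $z_I$. By \eqref{eq.F}, the oscillation of $F'$ on each arc is bounded. By Proposition \ref{prop.amp}, a proportion at least $\kappa$ of the arcs satisfy $|F'(z_I)|\ge\frac\kappa2\sqrt{n_1}$. For these, we set
$$\omega_I=\bar z_I\,\overline{F'(z_I)}\,/\,|F'(z_I)|.$$
For at least one quarter of them, the numbers $\omega_I^2$ lie in a common quadrant. Let $E$ be the union of the latter arcs. Then
\begin{equation}\label{eq.Gamma}
\Gamma:=g_1\sum_{I\subset E}\omega_I^2\qquad\text{satisfies}\qquad|\Gamma|\ge\kappa/6 .
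\end{equation}
Let $K=\lfloor\varsigma n_1\rfloor$, and $k_l=\Lambda^{4n_1}L^l$ for $l=1,\dots,K$. The iron of our machine occupies $\Omega_{\rm amp}$, together with the fine rows
$$\Omega^-_{k_l}\qquad\text{and}\qquad\Omega^+_{k_l}\cap\{e^{i\varphi}\in E\},\qquad l=1,\dots,K.$$
This design is allowed for every $g\le1/k_K$, and its torque does not depend on $g$. We analyze it with $g=1/k_K$, under the constant current $j_\varepsilon$.

\step2{We show that the fine teeth are magnetized along the amplified field.}
We write $M_t=M^{\rm c}+M^{\rm f}$, where $M^{\rm c}$ is carried by $\Omega_{\rm amp}$ and $M^{\rm f}$ by the fine rows. Let $M^*$ be the magnetization in the machine of Section \ref{sec.amp}. The fine rows have area at most $C/k_1\le Cg_1^4$. Regarding $\curl M^{\rm f}$ as an additional source, we obtain
$$\|M^{\rm c}-M^*\|_{L^2}\le Cg_1^2.$$
By the Cauchy--Schwarz inequality, $|h[M^{\rm c}]-h[M^*]|\le Cg_1$ on $\overline\D$. Together with \eqref{eq.F}, this shows that $h=h[M_t]$ satisfies
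$$|h(\zeta)-F'(z_I)|\le C+|h[M^{\rm f}](\zeta)|\qquad\text{if }\ \zeta/|\zeta|\in I\ \text{ and }\ 1-|\zeta|\le g_1.$$
The kernel bound gives $|\nabla h[M^{\rm f}]|\le C\min(\delta^{-1},k_1^{-1}\delta^{-2})$. By \eqref{eq.green}, the mean square of $h[M^{\rm f}]$ on $\T$ is at most $CK\log L$. By subharmonicity, the same is true on all smaller circles centered at $0$.

Let now $k=k_l$ and $y=1/k$. The bounds $\calE\le C$ and $|\nabla h|\le C/y$ near the circle of radius $1-y$ imply that
$$\int_{|\log|w||<2y}\Big|\bar B(w)-h\Big((1-y)\frac w{|w|}\Big)\Big|\dd A(w)\le Cy .$$
Let $\Omega_I$ be the iron of the two rows with index $k$ which lies in the sector over $I$ at time $t$. The previous estimates give
$$\sum_{I\subset E}\int_{\Omega_I}|\bar B-F'(z_I)|\dd A\le Cy\sqrt{K\log L}.$$
We apply \eqref{eq.sat} with $X=\overline{F'(z_I)}$, whose modulus is at least $\frac\kappa2\sqrt{n_1}$ and whose direction is $\omega_Iz_I$. Since $|M_t|\le1$ and $|z_I-e^{i\varphi}|\le Cg_1$ on $I$, we conclude that
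\begin{equation}\label{eq.aligned}
\sum_{I\subset E}\int_{\Omega_I}|M_t-\omega_Ie^{i\varphi}|^2\dd A\le\frac Ck\big(\sqrt{\varsigma\log L}+o(1)\big).
\end{equation}

\step3{We calculate $\calB_\theta(M_t^+,M_t^-)$ for $\theta=\pi/k$, $k=k_l$.}
We simplify this quantity in three stages.
\begin{itemize}
\item The rows finer than $k$ have area at most $C\theta/L$. The coarser rows and $\Omega_{\rm amp}$ lie in $\{|\log|w||\ge L/k\}$. By \eqref{eq.semi}, their magnetization has seminorm at most $C(\theta/L)^{1/2}$, while that of the two rows with index $k$ is at most $C\theta^{1/2}$. Keeping only the latter rows thus causes an error $O(\theta L^{-1/2})$.
\item By \eqref{eq.semi} and \eqref{eq.aligned}, replacing $M_t$ with $\omega_Ie^{i\varphi}$ on $\Omega_I$, for $I\subset E$, causes an error at most $C\theta((\varsigma\log L)^{1/4}+o(1))$.
\item Between the two rows, the kernel of $\calB_\theta$ is at most $C(\theta+|e^{i\varphi}-e^{i\varphi'}|)^{-2}$, see \eqref{eq.kernel}. For bounded magnetizations, the pairs of points lying over different arcs contribute at most $C\theta^2g_1^{-1}\log(1/\theta)$. This is $o(1)\theta$, since $\theta\le g_1^4$.
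\end{itemize}
The last point allows us to discard the part of the rotor row which is not over $E$. It also allows us to let the part over an arc $I\subset E$ interact with the complete row $\Omega_k^+$, magnetized by $\omega_Ie^{i\varphi}$. The complete rows are invariant under the rotation by $2\pi/k$, and each arc consists of a whole number of periods. The arc $I$ thus contributes $g_1\omega_I^2\,Y(t)$, where
$$Y(t)=\calB_\theta\big(e^{i\varphi}\mathbf 1_{\Omega_k^+},\,e^{i\varphi}\mathbf 1_{e^{it}\Omega_k^-}\big).$$
For these two magnetizations, the only nonzero coefficients are
$$b_{qk}=qk\gamma_q\int_{e^{1/k}}^{e^{2/k}}r^{-qk}\dd r,\qquad a_{qk}=qk\gamma_qe^{iqkt}\int_{e^{-2/k}}^{e^{-1/k}}r^{qk}\dd r,\qquad q\text{ odd}.$$
Hence $Y(t)=-8\theta\sum_{q\text{ odd}}y_qe^{iqkt}$, with $y_q>0$ and $y_1=\pi^{-2}(e^{-1}-e^{-2})^2+o(1)$. In view of \eqref{eq.DW}, we have proved that
\begin{equation}\label{eq.main}
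\forall t,\qquad\mathsf D_\theta W(t)\ge\Re(\Gamma Y(t))-C\theta\big(L^{-1/2}+(\varsigma\log L)^{1/4}+o(1)\big).
\end{equation}

\step4{We estimate the torque and select the switching set.}
Let $\vartheta=\arg\Gamma$. We multiply \eqref{eq.main} by the non negative function $1-\cos(kt+\vartheta)$ and average in time. Since $k\theta=\pi$, the left-hand side becomes $4\langle W\cos(kt+\vartheta)\rangle$, and the main term on the right becomes $4\theta y_1|\Gamma|$. Recalling \eqref{eq.Gamma}, we choose $L$ large, then $\varsigma$ small, so that the error is at most half of this term for large $n_1$. As $W'=\tau$, an integration by parts gives
$$-\langle\tau\sin(k_lt+\vartheta)\rangle=k_l\langle W\cos(k_lt+\vartheta)\rangle\ge c,\qquad l=1,\dots,K.$$
We sum over $l$. H\"older's inequality and the lacunary bound \eqref{eq.lac} yield
$$cK\le C\sqrt K\,\|\tau\|_{L^{4/3}}\le C\sqrt K\,\|\tau\|_{L^1}^{1/2}\|\tau\|_{L^2}^{1/2}.$$
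By Lemma \ref{lem.W}, $\|\tau\|_{L^2}^2\le C\log k_K\le Cn_1$. As $K\ge cn_1$, it follows that $\langle|\tau|\rangle\ge c\sqrt{n_1}$.

Let $O=\{t,\ \tau(t,j_\varepsilon)>0\}$. There is no magnet, and so the field vanishes when the current is off. Since $\langle\tau\rangle=0$, the current $\mathbf 1_O(t)j_\varepsilon$ produces the average torque $\frac12\langle|\tau|\rangle\ge c\sqrt{n_1}$. Finally, given a small $g$, we take the largest $n_1$ such that $k_K\le1/g$. Then $n_1\ge cN$, which completes the proof. \qed

\section{The instantaneous torque}\label{sec.peak}

\noindent In this section, we prove Theorem \ref{th.peak}. Let $\mathcal X^-$ and $\mathcal X^+$ be the sets of the sequences $(a_k)$ and $(b_k)$ generated by all magnetizations $|M|\le1$ of the rotor and of the stator, respectively. On $\T$, we have $\sum a_k\bar\zeta^{k+1}=-\frac12\calS M^-(\zeta)$. Since $\calS$ commutes with dilations, \eqref{eq.Sigma} and \eqref{eq.bloch} give
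$$\sup_{a\in\mathcal X^-}\|a\|_{\ell^2}^2=\frac14V(g)\le CN .$$

We claim that the Hausdorff distance between $\mathcal X^-$ and $\mathcal X^+$ in $\ell^2$ is bounded. The change of variables $w\mapsto1/w$ shows that the coefficients $b_k$ of $M^+$ are the coefficients $a_k$ of
$$\tilde M(w)=w^2|w|^{-4}M^+(1/w),\qquad1/2<|w|<e^{-g}.$$
The constraint $|M^+|\le1$ becomes $|\tilde M|\le|w|^{-2}$. Any such $\tilde M$ differs from a rotor magnetization bounded by $1$ by a function of size $O(1-|w|)$, and conversely. The coefficients of such a function satisfy $|a_k|\le Ck\int_0^1(1-r)r^k\dd r\le C/k$, which proves the claim.

The magnetization of any machine is bounded by $1$. By the first formula of Lemma \ref{lem.torque} and the Cauchy--Schwarz inequality,
$$\Tpeak(g,P)\le\frac\pi2V(g)+C\sqrt N.$$
Conversely, let $a\in\mathcal X^-$ satisfy $\|a\|_{\ell^2}^2\ge\frac14V(g)-1$. Replacing $M^-(w)$ by $-i\overline{M^-(\bar w)}$ shows that $-i\bar a\in\mathcal X^-$. Hence there is $b\in\mathcal X^+$ with $\|b+i\bar a\|_{\ell^2}\le C$. We realize $a$ and $b$ with permanent magnets, and we take $\chi=0$, $j=0$ and $t=0$. Lemma \ref{lem.torque} then gives
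$$\tau\ge2\pi\|a\|_{\ell^2}^2-C\sqrt N\ge\frac\pi2V(g)-C\sqrt N.$$
The theorem follows from these two bounds and \eqref{eq.Sigma}. \qed

\section{Conclusion and perspectives}\label{sec.concl}

\noindent We have determined the growth of the optimal torque of a two-dimensional saturating machine as its gap closes, when the rotor, the stator and the waveform are all free. The average torque grows like $(\log1/g)^{1/2}$, up to a power of $\log\log(1/g)$. The instantaneous torque grows like $\log(1/g)$, with an identified constant. In particular, the optimal value of this design problem has no finite limit as $g\to0$.

Several questions remain open. We expect that the factor $(\log N)^{5/2}$ in Theorem \ref{th.avg} can be removed, but our proof does not achieve this. When the stator is prescribed, as in \cite{CDG}, our upper bounds apply but our constructions do not, and the true order may be smaller. Remark \ref{rem.switch} also suggests studying the optimal torque under a bound on the switching frequency. Finally, the space-time shape gradient method of \cite{CDG} could be used to find out whether teeth with two or three scales are already beneficial for realistic gaps.

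\appendix

\section{Some classical results from complex and harmonic analysis}\label{app.A}

\noindent\textit{The Beurling transform} \cite{AIM,Stein}. The operator $\calS$ is an isometry of $L^2(\C)$ and satisfies $\db\calS=\partial$. Moreover, $\|\calS M\|_{\rm BMO}\le C\|M\|_{L^\infty}$ for compactly supported $M$. If $X\in{\rm BMO}(\C)$ and $X_0$ is its mean over a disk of radius $\delta/4$ whose center is within distance $3\delta$ of $\zeta$, then
\begin{equation}\label{eq.bmo}
\delta\int_\C\frac{|X(w)-X_0|}{(\delta+|w-\zeta|)^3}\dd A(w)\le C\|X\|_{\rm BMO}.
\end{equation}

\noindent\textit{Makarov's inequality} \cite{Makarov}, \cite[Chap.~8]{Pom}. Let $Z$ be holomorphic on $\D$, with $Z(0)=0$ and $(1-|\xi|^2)|Z'(\xi)|\le1$. For every integer $q\ge1$, the mean of $|Z|^{2q}$ on the circle of radius $r$ is at most $q!\,(\log\frac1{1-r^2})^q$. Let now $Z$ be holomorphic near $\overline\D$, with $|Z(0)|\le C_0$ and $|Z'|\le C_0/\delta$. Taking $r=1-g$ and noting that $|Z(\xi)-Z(r\xi)|\le C_0$ on $\T$, we obtain
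\begin{equation}\label{eq.mak}
\|Z\|_{L^{2q}(\T)}\le CC_0\sqrt{qN}.
\end{equation}

\noindent\textit{Conformal and quasiconformal maps} \cite{AIM,Pom}. We use the following three facts.
\begin{itemize}
\item If $G$ is conformal on $\D$, $G(0)=0$ and $|G'(0)|=1$, then $c\le|G'(z)|\le C$ and $c|z|\le|G(z)|\le C|z|$ for $|z|\le1/2$ (Koebe's theorem).
\item A quasiregular map is a holomorphic function composed with a quasiconformal homeomorphism. Hence, if it is defined near a closed disk and is injective on its boundary, it is injective inside.
\item Consider quasiconformal maps with uniformly bounded distortion, defined on disks exhausting $\C$, such that $G(0)=0$ and $c\le|G(1/2)|\le C$. A subsequence converges to a quasiconformal map of $\C$, locally uniformly and weakly in $H^1_{\rm loc}$.
\end{itemize}

\noindent\textit{Lacunary sums} \cite[Chap.~V]{Zyg}. If the positive integers $k_l$ satisfy $k_{l+1}\ge3k_l$, then
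\begin{equation}\label{eq.lac}
\Big\|\sum_{l=1}^K\sin(k_lt+\vartheta)\Big\|_{L^4}\le C\sqrt K.
\end{equation}

\section{Periodic functions with a one-sided bound on their second differences}\label{app.B}

\begin{lemma}\label{lem.zyg}
Let $W$ be a real $2\pi$-periodic function of class $\mathcal C^1$ such that $\mathsf D_\theta W\ge-\min(\theta,\theta^2/g)$ for all $\theta>0$. Then $\langle W'^2\rangle\le CN$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The functions $w_\theta=\mathsf D_\theta W/\theta$ have mean $0$ and satisfy $w_\theta\ge-1$. The quantity $X=\sup_{\theta>0}\langle w_\theta^2\rangle$ is finite, since $W$ is Lipschitz. Parseval's identity with $\theta=2^{-n}$ shows that the Fourier coefficients of $W$ satisfy
\begin{equation}\label{eq.block}
\forall n\ge0,\qquad\sum_{2^n\le|k|<2^{n+1}}k^2|\hat W_k|^2\le CX.
\end{equation}

We first prove that $X\le C$. The identity
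$$w_{2\theta}(t)=w_\theta(t)+\tfrac12\big(w_\theta(t+\theta)+w_\theta(t-\theta)\big)$$
implies that $w_\theta\le w_{2\theta}+1$. Hence $w_\theta\le w_{L\theta}+l$ for $L=2^l$. Multiplying by $w_\theta+1\ge0$ and averaging, we obtain
$$\langle w_\theta^2\rangle\le\langle w_\theta w_{L\theta}\rangle+l.$$
By \eqref{eq.block},
$$\langle w_\theta w_{L\theta}\rangle=16\sum_{k\ne0}k^2|\hat W_k|^2\,\frac{\sin^2(k\theta/2)\sin^2(kL\theta/2)}{Lk^2\theta^2}\le C\frac{l+1}LX.$$
Indeed, with $x=|k|\theta$, the quotient is at most $Lx^2$ for $x\le1/L$, at most $1/L$ for $1/L\le x\le1$, and at most $1/(Lx^2)$ for $x\ge1$. We fix $l$ so that $C(l+1)/L\le1/2$, and it follows that $X\le2l$.

Let now $Q(t)=(W(t+g)-W(t))/g$. By \eqref{eq.block},
$$\langle Q^2\rangle\le C\sum_{k\ne0}k^2|\hat W_k|^2\min\big(1,(kg)^{-2}\big)\le CN.$$
The assumption also gives $W''\ge-1/g$ in the sense of distributions. Hence $Q(t-g)-1\le W'(t)\le Q(t)+1$, and the lemma follows.
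\end{proof}

\end{document}
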